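# Optimal Dimension Dependence of Convex Conditional Stochastic Optimization with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Conditional Stochastic Optimization (CSO) with geometrically β-mixing data, Wang et al. (2024) bound the sample complexity of Sample Average Approximation (SAA) by a quantity linear in the dimension $d$. We determine how far convexity can improve this dependence. We assume that the objective of each context is convex on a ball around the decision set, that the outer and inner losses are bounded and Lipschitz, and that the mixing coefficients are $O(k^{-r})$. At every fixed, sufficiently small accuracy, the optimal sample complexity is then $\Theta(\sqrt d)$ for $r>1$ and $\Theta(d^{(1+r)/(1+3r)})$ for $0<r<1$. The lower bound holds for all methods, even for linear objectives, and uses inner dimension $4d$. The upper bound is attained by a subgradient method built on local, smoothed sample averages. The two bounds match in $d$, but not in their dependence on the accuracy.

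## 1. Introduction

We consider the Conditional Stochastic Optimization (CSO) problem

$$
F^\star=\min_{x\in\mathbb X}F(x),\qquad F(x)=\mathbb E_\xi F_\xi(x),\qquad F_\xi(x)=f_\xi\big(\mathbb E_{\eta|\xi}[g_\eta(x,\xi)]\big). \tag{1}
$$

Here $\mathbb X\subset\mathbb R^d$ is the decision set, $\xi$ is the context, $f_\xi:\mathbb R^m\to\mathbb R$ is the outer loss, and $g_\eta(\cdot,\xi):\mathbb R^d\to\mathbb R^m$ is the inner loss.

Sample Average Approximation (SAA) replaces both expectations by sample means. For bounded Lipschitz losses and independent and identically distributed (IID) data, it finds an $\varepsilon$-optimal solution from $\tilde O(d/\varepsilon^4)$ samples. This falls to $\tilde O(d/\varepsilon^2)$ when $\eta$ is independent of $\xi$ (Hu et al., 2020a). Wang et al. (2024, Theorems 8.1 and 8.2) obtain the same orders for geometrically β-mixing data. They use convexity for consistency, but not for sample complexity.

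In ordinary stochastic optimization, convexity of the expected loss removes the factor $d$, because unbiased gradients are available. In problem (1), a small error in the inner mean can completely change the gradient of a nonsmooth outer loss. We show that convexity of $F_\xi$ then removes only part of the factor $d$, and that the mixing rate determines how much.

Our contributions, under Assumption 3.1 below, are as follows.

- **Lower bound.** For small $\varepsilon$ and large $d$, every method needs $\Omega(\sqrt d/\varepsilon^2)$ samples in the worst case, even with IID data and linear $F$. For mixing rate $k^{-r}$ with $r<1$, the exponent of $d$ at fixed accuracy rises to $(1+r)/(1+3r)$.
- **Upper bound.** For $r\ne1$, these exponents are attained with no logarithmic loss in $d$. Under geometric mixing, $O(\sqrt d\,\varepsilon^{-5}\log(1/\varepsilon))$ samples suffice.
- **SAA.** With shared inner samples, SAA needs $\Omega(d/\varepsilon^2)$ samples to succeed with high constant probability, even when its own objective is always convex.

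## 2. Related Work

Dimension-free guarantees for convex compositional problems are known under additional structure. Wang et al. (2017) assume a smooth outer loss, Hu et al. (2020b) assume that the sampled objective is convex, and Zhang & Lan (2020) assume convexity layer by layer. Wang et al. (2017) conjecture that composition is intrinsically harder than minimizing an expectation. We prove such a separation for Lipschitz outer losses, which does not decide their smooth case. Multilevel estimators improve the dependence of SAA on $\varepsilon$ (Şen et al., 2026), whereas our subject is $d$.

In ordinary convex learning, Feldman (2016) used exponentially many nearly orthogonal directions to show that SAA can need $\Omega(d)$ samples. Carmon et al. (2024) proved that $\tilde O(d/\varepsilon+1/\varepsilon^2)$ suffice, and Burla & Livni (2026) constructed a unique overfitting minimizer. Gradient methods escape these lower bounds, while no method escapes our Theorem 6.1. Our SAA example uses Feldman's convex functions.

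Hiding a direction by modifying a function in a thin band is familiar from query lower bounds for approximately convex optimization (Singer & Vondrák, 2015; Risteski & Li, 2016). Here each sample reveals a whole function and queries are free, so the direction must also be hidden outside the band. Rare long excursions are a standard source of slow convergence under mixing (Doukhan et al., 1994).

Our upper bound uses randomized smoothing (Duchi et al., 2012), a Gaussian change of measure as in PAC-Bayesian estimation (Catoni & Giulini, 2017), and the coupling of Berbee (1979).

## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. The constants $c,C>0$ are absolute, and $C_r$ depends only on $r$. Sample spaces are Polish and losses are jointly measurable.

**β-mixing.** The β-coefficient of two random elements is the total variation distance between their joint law and the product of their laws. For a stationary sequence $(Z_t)$, $\beta(k)$ is the coefficient of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$.

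**Sampling schemes.** The outer samples $(\xi_i)$ form a stationary sequence.

- In the *conditional scheme*, each $\xi_i$ has a row $(\eta_{ij})_{j\ge1}$ of inner samples. Given the outer sequence, the rows are independent. Row $i$ is stationary, has marginal $\mathbb P(\eta|\xi_i)$, and has a law depending only on $\xi_i$.
- In the *independent scheme*, $\eta$ is independent of $\xi$. There is one stationary row $(\eta_j)$, independent of the outer sequence.

**Assumption 3.1.**

(a) $\mathbb X\subseteq\mathbb B$ is nonempty, closed and convex.

(b) Every $f_\xi$ and $g_\eta(\cdot,\xi)$ is 1-Lipschitz and bounded in norm by 1.

(c) Every $F_\xi$ is convex on $2\mathbb B$.

(d) The outer sequence and each row, given its context, satisfy $\beta(k)\le Ak^{-r}$ for given $A\ge1$ and $r>0$.

Parts (a) and (b) imply Assumption 6.3 of Wang et al. (2024). Their geometric mixing condition implies (d) for every $r$, with a suitable $A$.

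**Sample complexity.** A method knows $\mathbb X$, $f$, $g$ and the mixing bound, but not the distributions. It reads each sequence in order, may start row $i$ after reading $\xi_i$, and chooses adaptively which sequence to advance. Each sample costs one unit, while computation and randomization are free.

For either scheme, let $T^\star(d,\varepsilon)$ be the least budget with the following property. For every $m,\mathbb X,f,g$, some method returns $\hat x\in\mathbb X$ with $F(\hat x)-F^\star\le\varepsilon$ with probability at least $2/3$, whenever Assumption 3.1 holds. Throughout,

$$
\gamma=\min\Big\{\frac12,\frac r{1+r}\Big\},\qquad 
\kappa=\frac1{1+2\gamma}=\max\Big\{\frac12,\frac{1+r}{1+3r}\Big\}.
$$

## 4. Deviation Bound of Smoothed Sample Averages

We begin with a standard estimate for a single mean.

**Lemma 4.1.** *Let $(Y_j)$ be a stationary sequence of centered vectors with $\|Y_j\|\le2$ and $\beta(k)\le k^{-r}$, where $r\neq1$. Then $\mathbb E\|n^{-1}\sum_{j=1}^nY_j\|\le C_rn^{-\gamma}$.*

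Fix a context and omit it from the notation. Put

$$
G(y)=\mathbb E g_\eta(y),\qquad \hat G(y)=\frac1n\sum_{j=1}^ng_{\eta_j}(y),\qquad e=\hat G-G .
$$

**Theorem 4.2 (Local deviation bound).** *Let Assumption 3.1(b) hold. Let $(\eta_j)$ be stationary with $\beta(k)\le\varepsilon k^{-r}$, where $0<\varepsilon\le1$ and $r\ne1$. Let $\zeta\sim N(0,\varepsilon^2I_d/d)$ be independent of the data. For every fixed $x$ and $\lambda>0$,*

$$
\mathbb E\sup_{\|v\|\le\lambda}\mathbb E_\zeta\|e(x+v+\zeta)\|
\le C_rn^{-\gamma}+2\lambda\varepsilon+4\lambda\sqrt{\frac{d\lambda^2/\varepsilon^2+\log(3nd)}{n}} .
$$

Apart from a logarithm, the dimension enters only at second order in $\lambda$. At fixed accuracy, slopes can therefore be estimated on a ball of radius $\lambda$ when $n^{-\gamma}\ll\lambda\ll\sqrt{n/d}$. Such a radius exists once $n\gg d^\kappa$.

## 5. Performance Guarantee

Convexity turns a local slope estimate into a global inequality, which leads to the following method. Let $0<\varepsilon\le1/4$. Choose an integer $\ell$ such that all sampling sequences satisfy $\beta(k\ell)\le\varepsilon k^{-r}$ for every $k\ge1$. For example, $\ell=\lceil(A/\varepsilon)^{1/r}\rceil$ works. Keep only every $\ell$-th sample of each sequence, and set

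$$
N=\lceil\varepsilon^{-2}\rceil,\qquad n=\big\lceil(d/\varepsilon^6)^\kappa+(2/\varepsilon)^{1/\gamma}\big\rceil,\qquad \lambda=n^{-\gamma}/\varepsilon .
$$

Let $\tilde\zeta$ have the law of $\zeta$ conditioned on $\|\zeta\|\le2\varepsilon$. Start from any $x_1\in\mathbb X$. At step $t$, take the next retained context $\xi$ and $n$ new retained inner samples for it. Form

$$
\hat F_t(y)=\mathbb E_{\tilde\zeta}f_\xi\big(\hat G(y+\tilde\zeta)\big),
$$

and let $\hat s_t$ be the least-norm solution of

$$
\min_{\|s\|\le1}\ \max_{\|v\|\le\lambda}\ \big\{\hat F_t(x_t)+\langle s,v\rangle-\hat F_t(x_t+v)\big\}. \tag{2}
$$

Let $x_{t+1}$ be the projection of $x_t-\varepsilon\hat s_t$ onto $\mathbb X$. Return $\hat x=N^{-1}\sum_{t=1}^Nx_t$.

**Theorem 5.1 (Finite sample guarantee).** *Let Assumption 3.1 hold with $r\ne1$. In either scheme and for every $m$, this method satisfies $\mathbb EF(\hat x)-F^\star\le C_r\varepsilon$. The number of samples read, including discarded ones, is at most*

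$$
C_r\,\ell\,\varepsilon^{-2}\big[(d/\varepsilon^6)^\kappa+\varepsilon^{-1/\gamma}\big].
$$

Under geometric mixing we may take $r=2$ and $\ell=O(\log(1/\varepsilon))$, which gives $O(\sqrt d\,\varepsilon^{-5}\log(1/\varepsilon))$. Up to logarithms, this improves on $d/\varepsilon^4$ when $d\gg\varepsilon^{-2}$, and on $d/\varepsilon^2$ when $d\gg\varepsilon^{-6}$. We make no claim about the computational cost of (2).

## 6. Sample Complexity of Convex CSO

**Theorem 6.1 (Lower bound for all methods).** *There are absolute constants $c,d_0>0$ such that, in either scheme, for all $r>0$, $d\ge d_0$ and $0<\varepsilon\le1/160$,*

$$
T^\star(d,\varepsilon)\ \ge\ c\min\big\{d/\varepsilon^2,\ (d/\varepsilon^4)^\kappa\big\}.
$$

*The hard instances have $\mathbb X=\mathbb B$, $m=4d$, IID contexts, and objectives that are linear on $2\mathbb B$. For $r\ge1$, the inner samples are also IID.*

The objective is proportional to $-\langle w_a,x\rangle$, where $w_a$ is one of $2^K$ known directions. One part of the inner loss carries this function outside a band of width about $\sqrt{K/d}$, together with random decoys for all the other directions. At fixed accuracy, finding $a$ among the decoys takes $T\asymp K$ samples.

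A second part of the inner mean encodes $a$, with amplitude comparable to the width of the band. This lets a Lipschitz outer loss restore exact linearity inside the band. The encoding cannot be read from $T$ samples when its amplitude is below $T^{-\gamma}$. Balancing $\sqrt{T/d}$ with $T^{-\gamma}$ gives $T\asymp d^\kappa$.

**Corollary 6.2 (Optimal dimension dependence).** *Fix $A$, $r$ and $0<\varepsilon\le1/160$. In either scheme, as $d\to\infty$,*

$$
T^\star(d,\varepsilon)=
\begin{cases}
\Theta(\sqrt d), & r>1,\\
d^{1/2+o(1)}, & r=1,\\
\Theta\big(d^{(1+r)/(1+3r)}\big), & 0<r<1 .
\end{cases}
$$

SAA does not achieve this improvement. Feldman's example already forces linear growth in $d$ through the outer samples. The next result shows that the whole order $d/\varepsilon^2$ in Theorem 8.2 of Wang et al. (2024) survives convexity.

**Theorem 6.3 (SAA with independent scheme).** *For all $d\ge9$ and $M\ge1$, there is an instance satisfying Assumption 3.1, with $m=2$, a single context and IID data, whose SAA objective is always convex on $\mathbb X$. With probability at least $c$, SAA with $M$ inner samples has a unique solution $\hat x$, and*

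$$
F(\hat x)-F^\star\ge c\min\{1,\sqrt{d/M}\}.
$$

In particular, the bound of Carmon et al. (2024) does not extend to convex compositions.

## 7. Conclusion

For bounded Lipschitz losses and convex context objectives, the optimal dimension exponent of CSO is $1/2$ under geometric mixing, as it is for IID data. It increases towards 1 as the polynomial mixing exponent decreases from 1 to 0. The optimal joint dependence on $d$ and $\varepsilon$ remains open. So does the exponent when the outer loss is also required to be convex, since the outer loss in Theorem 6.1 is a general Lipschitz extension.

## References

Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

Berbee, H. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, 1979.

Burla, T. and Livni, R. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. Preprint, 2026.

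Carmon, D., Livni, R., and Yehudayoff, A. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.

Catoni, O. and Giulini, I. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

Doukhan, P., Massart, P., and Rio, E. The functional central limit theorem for strongly mixing processes. *Annales de l'IHP Probabilités et Statistiques*, 1994.

Duchi, J., Bartlett, P., and Wainwright, M. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.

Feldman, V. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

Hu, Y., Chen, X., and He, N. Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM Journal on Optimization*, 2020a.

Hu, Y., Zhang, S., Chen, X., and He, N. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020b.

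Risteski, A. and Li, Y. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

Şen, B., Hu, Y., and Kuhn, D. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

Singer, Y. and Vondrák, J. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Wang, M., Fang, E. X., and Liu, H. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 2017.

Wang, Y., Pan, B., Li, M., Lu, J., Kong, L., Jiang, B., and Kong, L. Sample average approximation for conditional stochastic optimization with dependent data. *ICML*, 2024.

Zhang, Z. and Lan, G. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, 2020.

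## A. Proof of Main Results

**Lemma A.1 (Known facts).**

(a) *(Berbee, 1979.) Suppose the β-coefficient of $(Z_1,\dots,Z_{j-1})$ and $Z_j$ is at most $b$ for every $j$. On an enlarged space there are independent $Z_j^*$, each distributed as $Z_j$, with $\mathbb P(Z_j^*\ne Z_j)\le b$.*

(b) *(Tropp, 2012.) For fixed $d_1\times d_2$ matrices $A_1,\dots,A_n$ of norm at most 1 and independent uniform signs $\epsilon_j$,*

$$
\mathbb P\Big(\Big\|\sum_j\epsilon_jA_j\Big\|\ge u\Big)\le(d_1+d_2)\exp(-u^2/(2n)).
$$

(c) *(Baraniuk et al., 2008.) There is an absolute $C_0\geq1$ with the following property. If $d\ge C_0SK$, there are unit vectors $w_a\in\mathbb R^d$, $a\in\{0,1\}^K$, such that*

$$
\tfrac12\|u\|^2\le\Big\|\sum_au_aw_a\Big\|^2\le\tfrac32\|u\|^2 \tag{A1}
$$

*whenever $u$ has at most $S$ nonzero entries.*

(d) *(Gilbert–Varshamov.) There are $2^K$ vectors in $\{\pm1\}^{8K}$ with pairwise inner products at most $4K$.*

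Part (d) follows by greedy selection: by Hoeffding's inequality, each chosen vector excludes at most a fraction $\exp(-K)$ of the cube.

### Proof of Lemma 4.1

The definition of $\beta$ gives $|\mathbb E\langle Y_0,Y_k\rangle|\le8\beta(k)$. For $r>1$ this yields $\mathbb E\|\sum_{j\le n}Y_j\|^2\le C_rn$, which proves the claim.

For $r<1$, a sum of at most $k$ consecutive terms has second moment at most $C_rk^{2-r}$. Split the sample into at most $2n/k$ blocks of length $k=\lceil n^{1/(1+r)}\rceil$, the last possibly shorter. Apply Lemma A.1(a) separately to the odd and even blocks. This gives

$$
\mathbb E\Big\|\frac1n\sum_{j\le n}Y_j\Big\|\le C_r\sqrt{k^{1-r}/n}+4k^{-r}\le C_rn^{-r/(1+r)} .\qquad\square
$$

### Proof of Theorem 4.2

By Rademacher's theorem, Fubini's theorem and dominated convergence, the following holds for almost every $y$: the Jacobian $Dg_\eta(y)$ exists almost surely, has norm at most 1, and has mean $DG(y)$. Exceptional sets of $y$ do not matter because $\zeta$ has a density. Integration along segments gives

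$$
\sup_{\|v\|\le\lambda}\mathbb E_\zeta\|e(x+v+\zeta)\|
\le\mathbb E_\zeta\|e(x+\zeta)\|+\lambda\sup_{\|v\|\le\lambda}\mathbb E_\zeta\|De(x+v+\zeta)\| . \tag{A2}
$$

By Lemma 4.1, the first term has expectation at most $C_rn^{-\gamma}$.

For the second term, use Lemma A.1(a) to couple $(\eta_j)$ with an I.I.D. sequence $(\eta_j^*)$, and let $e^*$ be its error function. If $\pi$ is the fraction of mismatches, then $\mathbb E\pi\le\varepsilon$ and $\|De\|\le\|De^*\|+2\pi$ almost everywhere.

Fix $y$ and put $A_j=Dg_{\eta_j^*}(y)$. The ranges of these matrices span a space of dimension at most $nd$. Conditionally on the $A_j$, we may therefore apply Lemma A.1(b) with $d_1\le nd$ and $d_2=d$. Symmetrizing and integrating the tail gives

$$
\mathbb E\exp\Big(\frac n{16}\|De^*(y)\|^2\Big)
\le\mathbb E\exp\Big(\frac1{4n}\Big\|\sum_j\epsilon_jA_j\Big\|^2\Big)\le1+(n+1)d\le3nd. \tag{A3}
$$

The Kullback–Leibler divergence of the law of $v+\zeta$ from that of $\zeta$ is $d\|v\|^2/(2\varepsilon^2)$. For every data set, the Donsker–Varadhan inequality thus gives, simultaneously for all $\|v\|\le\lambda$,

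$$
\frac n{16}\mathbb E_\zeta\|De^*(x+v+\zeta)\|^2
\le\frac{d\lambda^2}{2\varepsilon^2}+\log\mathbb E_\zeta\exp\Big(\frac n{16}\|De^*(x+\zeta)\|^2\Big).
$$

Take the supremum over $v$ and then the expectation. By Jensen's inequality and (A3),

$$
\mathbb E\sup_{\|v\|\le\lambda}\mathbb E_\zeta\|De^*(x+v+\zeta)\|\le4\sqrt{\frac{d\lambda^2/\varepsilon^2+\log(3nd)}n}.
$$

Substitution in (A2) finishes the proof. $\square$

### Proof of Theorem 5.1

The method reads at most $N\ell(n+1)$ samples, which gives the stated count. The parameters satisfy

$$
\lambda\le\tfrac12,\qquad n^{-\gamma}=\lambda\varepsilon,\qquad 
\frac{d\lambda^2}{\varepsilon^2n}=\frac d{\varepsilon^4n^{1+2\gamma}}\le\varepsilon^2 .
$$

Also $n\ge\sqrt d/\varepsilon^3$, so $\log(3nd)/n\le\log(3n^3)/n\le Cn^{-2/3}\le C\varepsilon^2$. Hence the bound in Theorem 4.2 is at most $C_r\lambda\varepsilon$.

*One step at a fixed point.* Fix $x\in\mathbb X$ and a context $\xi$. Write $\hat F,\hat s$ for the quantities computed at $x$, and put $\tilde F(y)=\mathbb E_{\tilde\zeta}F_\xi(y+\tilde\zeta)$. This function is 1-Lipschitz, convex on $\frac32\mathbb B$, and within $2\varepsilon$ of $F_\xi$. Let

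$$
\Delta=\sup_{\|v\|\le\lambda}|\hat F(x+v)-\tilde F(x+v)| .
$$

Since $f_\xi$ is 1-Lipschitz and $\mathbb P(\|\zeta\|\le2\varepsilon)\ge3/4$, Theorem 4.2 gives $\mathbb E\Delta\le C_r\lambda\varepsilon$.

A subgradient of $\tilde F$ at $x$ is feasible in (2) and has value at most $2\Delta$. Therefore

$$
\tilde F(x+v)\ge\tilde F(x)+\langle\hat s,v\rangle-4\Delta\qquad(\|v\|\le\lambda).
$$

Let $x^\star$ minimize $F$, and take $v=\frac\lambda2(x^\star-x)$. Convexity gives $\tilde F(x+v)-\tilde F(x)\le\frac\lambda2(\tilde F(x^\star)-\tilde F(x))$. Consequently,

$$
F_\xi(x)-F_\xi(x^\star)\le\langle\hat s,x-x^\star\rangle+8\Delta/\lambda+4\varepsilon .
$$

Averaging over the inner samples and the context, we obtain

$$
F(x)-F^\star\le\mathbb E\langle\hat s,x-x^\star\rangle+C_r\varepsilon. \tag{A4}
$$

*Dependent steps.* Consider the β-coefficient between the data of step $t$ and the data of all earlier steps. In the conditional scheme it is at most the outer coefficient $\beta(\ell)$, because rows are generated independently from their contexts. In the independent scheme it is at most the sum of the outer and inner coefficients at lag $\ell$. In both cases it is at most $2\varepsilon$.

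Since $|\langle\hat s_t,x_t-x^\star\rangle|\le2$, it follows from (A4) that

$$
\mathbb EF(x_t)-F^\star\le\mathbb E\langle\hat s_t,x_t-x^\star\rangle+(C_r+8)\varepsilon .
$$

Finally, sum the projection inequality

$$
\|x_{t+1}-x^\star\|^2\le\|x_t-x^\star\|^2-2\varepsilon\langle\hat s_t,x_t-x^\star\rangle+\varepsilon^2 .
$$

This gives $N^{-1}\sum_t\langle\hat s_t,x_t-x^\star\rangle\le2/(\varepsilon N)+\varepsilon/2\le3\varepsilon$. Convexity of $F$ completes the proof. $\square$

### Proof of Theorem 6.1

*Step 1: parameters.* Let $T_0=\min\{d/\varepsilon^2,(d/\varepsilon^4)^\kappa\}$. Since $\kappa\ge1/2$, we have $\sqrt d\le\varepsilon^2T_0\le d$. For a small absolute $c_0>0$, set

$$
K=\lfloor c_0\varepsilon^2T_0\rfloor,\qquad S=\Big\lfloor\frac d{C_0K}\Big\rfloor,\qquad 
\delta=\frac3{\sqrt S},\qquad\theta=160\varepsilon,\qquad q=\theta\delta .
$$

Taking $c_0$ small and then $d_0$ large ensures $K\ge10$, $K\ge c_0\varepsilon^2T_0/2$, $8K\le2d$ and $S\ge2$. Because $T_0^{1+2\gamma}\le d/\varepsilon^4$, we also have

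$$
q^2\le Cc_0\,\varepsilon^4T_0/d\le Cc_0\,T_0^{-2\gamma},
$$

with $C$ independent of $c_0$. We may thus choose $c_0$ so that

$$
8q\le T_0^{-\gamma}\le1. \tag{A5}
$$

Take the vectors $w_a$, $a\in\{0,1\}^K$, from Lemma A.1(c).

*Step 2: the inner loss.* Let $\psi(t)=\operatorname{sign}(t)(|t|-\delta)_+$. For a vector of signs $\sigma=(\sigma_a)$, define

$$
\Phi_\sigma(x)=\sum_a\sigma_a\,\psi(\langle w_a,x\rangle)\,w_a .
$$

By duality, (A1) gives $\sum_{a\in J}\langle w_a,x\rangle^2\le\frac32\|x\|^2$ whenever $|J|\le S$. For $x\in2\mathbb B$ this is at most 6, whereas $S\delta^2=9$. So fewer than $S$ indices satisfy $|\langle w_a,x\rangle|\ge\delta$, and only these indices contribute to $\Phi_\sigma$ near $x$.

By (A1) and its dual form, $\Phi_\sigma$ is $\frac32$-Lipschitz near each such $x$, and hence on the convex set $2\mathbb B$. Since $\Phi_\sigma(0)=0$, it is bounded by 3 there.

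An inner sample is a pair $\eta=(\sigma,z)$, with $z$ in the unit ball of $\mathbb R^{2d}$. Put

$$
g_\eta(x)=\tfrac14\big(x,\ \Phi_\sigma(x),\ z\big)\in\mathbb R^{4d}\qquad(x\in2\mathbb B).
$$

Extend $g_\eta$ to $\mathbb R^d$ by first projecting onto $2\mathbb B$. It is 1-Lipschitz and bounded by $\sqrt{14}/4<1$.

*Step 3: the outer loss.* Steps 5 and 6 will supply finite sets $\mathcal Z_a\subset\mathbb R^{2d}$ such that

$$
\operatorname{dist}(\mathcal Z_a,\mathcal Z_b)\ge q\qquad(a\ne b). \tag{A6}
$$

In an instance of *type* $a$, we will have $\mathbb E[z|\xi]\in\mathcal Z_a$ for every context. The sign vectors are IID and independent of all the $z$'s and contexts. Their coordinates are independent, with $\mathbb E\sigma_a=\theta$ and $\mathbb E\sigma_b=0$ for $b\ne a$. The inner mean then has the form

$$
G_{a,\bar z}(x)=\tfrac14\big(x,\ \theta\psi(\langle w_a,x\rangle)w_a,\ \bar z\big),\qquad\bar z\in\mathcal Z_a .
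$$

For all $a$, $\bar z\in\mathcal Z_a$ and $x\in2\mathbb B$, prescribe

$$
f(G_{a,\bar z}(x))=-\frac\theta{16}\langle w_a,x\rangle. \tag{A7}
$$

We check that (A7) is consistent and 1-Lipschitz. Let $D=\|G_{a,\bar z}(x)-G_{b,\bar z'}(x')\|$. If $a=b$, the prescribed values differ by at most $\|x-x'\|/16\le D$.

If $a\ne b$, put $u=\psi(\langle w_a,x\rangle)$ and $u'=\psi(\langle w_b,x'\rangle)$. By (A1), $\|uw_a-u'w_b\|\ge(|u|+|u'|)/2$, so $\theta(|u|+|u'|)\le8D$. By (A6), $\theta\delta\le4D$. The prescribed values therefore differ by at most

$$
\frac\theta{16}\big(|u|+|u'|+2\delta\big)\le D .
$$

Extend $f$ from its present domain $\mathcal D$ by McShane's formula $y\mapsto\inf_{y'\in\mathcal D}\{f(y')+\|y-y'\|\}$, and truncate it to $[-1,1]$. This gives one outer loss, independent of $a$ and $\xi$, that satisfies Assumption 3.1(b). In every instance of type $a$,

$$
F_\xi(x)=F(x)=-\theta\langle w_a,x\rangle/16\qquad(x\in2\mathbb B).
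$$

*Step 4: reduction to identifying $a$.* An $\varepsilon$-optimal point of $\mathbb X=\mathbb B$ satisfies $\langle w_a,x\rangle\ge0.9$. No point does so for two indices, since $\|w_a+w_b\|\le\sqrt3<1.8$. A successful method therefore identifies $a$.

Let $a$ be uniform. By Fano's inequality, observations having mutual information $I$ with $a$ identify it with probability at most

$$
\frac{I}{K\log2}+\frac1K. \tag{A8}
$$

We bound $I$ by the average Kullback–Leibler divergence from an experiment with unbiased signs. A sign of mean $t$ contributes at most $t^2$, and the chain rule allows adaptive reading.

*Step 5: the case $r\ge1$.* Use a single context and IID inner samples. Take vectors $c_a$ from Lemma A.1(d). Let $\sqrt{8K}\,z$ consist of $8K$ independent signs with mean vector $qc_a$, followed by zeros. The singletons $\mathcal Z_a=\{qc_a/\sqrt{8K}\}$, padded with zeros, satisfy (A6).

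Here $\gamma=1/2$. By (A5) and the choice of $K$, a method with budget $T$ obtains

$$
I\le T(\theta^2+8Kq^2)\le CKT/T_0 .
$$

For $T\le cT_0$, the bound (A8) is less than $1/2$. This proves the theorem for $r\ge1$ in both schemes.

*Step 6: the case $r<1$.* Let $L=\lceil(8q)^{-1/r}\rceil$. For each row, take IID marks $U_j\in\{0,1,2\}$, $j\in\mathbb Z$, with

$$
\mathbb P(U_j=1)=\mathbb P(U_j=2)=2q/L .
$$

Let $V_j$ be the most recent nonzero mark among $U_{j-L+1},\dots,U_j$, or zero if there is none. The sequence $(V_j)$ is stationary, and

$$
\pi:=\mathbb P(V_j=1)=\mathbb P(V_j=2)\ge\tfrac12(1-\exp(-4q))\ge q .
$$

Its mixing coefficient vanishes at lags $k\ge L$. Except with probability $4q$, the future $(V_j)_{j\ge1}$ agrees with the sequence built from $(U_j)_{j\ge1}$ alone, which is independent of the past. Thus $\beta(k)\le8q\le k^{-r}$ for $k<L$.

Assign to each context a vector $p\in\{0,1\}^K$, used as a one-time pad. With $\oplus$ denoting addition modulo 2, set

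$$
z_j=\begin{cases}0,&V_j=0,\\(w_p,0),&V_j=1,\\(0,w_{p\oplus a}),&V_j=2.\end{cases}
$$

The mean of $z_j$ lies in $\mathcal Z_a=\{\pi(w_p,w_{p\oplus a}):p\in\{0,1\}^K\}$. The pair $(p,p\oplus a)$ determines $a$, and distinct $w$'s are at distance at least 1. Hence (A6) holds. Every fixed assignment of pads gives an instance satisfying Assumption 3.1.

In the independent scheme, use one context and one uniformly random pad. In the conditional scheme, let the contexts be IID and uniform on a set of size $\lceil10T_0^2\rceil$, with independent uniform pads. The random pads form part of the prior over instances.

Fix a method with budget $T\le T_0$. Compare the true experiment with a modified one in which each row has its own independent pad and all marks $U_j$ with $j\ge2$ are replaced by zero. The two experiments can be coupled to give the same observations unless one of the following occurs.

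- In the conditional scheme, two of the first $T$ contexts coincide. This has probability at most $1/10$.
- In the modified experiment, the method reads a position $j\ge2$ whose original mark was nonzero. These marks are independent of the modified observations. By (A5), this has probability at most
$$
4qT/L\le T(8q)^{1+1/r}=T(8q)^{1/\gamma}\le T/T_0 .
$$

In the modified experiment, $V_j\in\{V_1,0\}$ throughout each row. A row therefore shows at most one of $p$ and $p\oplus a$, and either is uniform whatever $a$ is. So the contexts and the $z$'s are jointly independent of $a$, and $I\le T\theta^2\le CKT/T_0$.

By (A8), the success probability in the true experiment, averaged over the prior, is at most $CT/T_0+1/K+1/10$. This is less than $1/2$ for $T\le cT_0$. The same bound then holds for at least one fixed instance. $\square$

### Proof of Corollary 6.2

The lower bounds follow from Theorem 6.1. For $r\ne1$, apply Theorem 5.1 with a sufficiently small multiple of $\varepsilon$ and use Markov's inequality. For $r=1$, Assumption 3.1(d) also holds with every $r'<1$, and $(1+r')/(1+3r')\to1/2$ as $r'\uparrow1$. $\square$

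### Proof of Theorem 6.3

Let $K=\min\{\lfloor d/9\rfloor,M\}$, and let $\eta$ be uniform on $\{\pm1\}^K$. Let $\bar\eta$ be the sample mean and $\hat\sigma$ its vector of signs, with the sign of zero taken to be $+1$. Put

$$
\omega=K^{-1/2},\qquad Y=\frac1M\sum_{j=1}^M\sin\big(\omega\langle\hat\sigma,\eta_j\rangle\big).
$$

For fixed $j$, the signs $\hat\sigma_k\eta_{jk}$, $k\le K$, are IID. By exchangeability in $j$, their mean is $\mu=\mathbb E|\bar\eta_1|$. The second and fourth moments of $\bar\eta_1$ give $(3M)^{-1/2}\le\mu\le M^{-1/2}$. Moreover,

$$
\mathbb EY=\operatorname{Im}(\cos\omega+i\mu\sin\omega)^K .
$$

This complex number has modulus at least $(1-\frac1{2K})^K\ge\frac12$. Its argument $K\arctan(\mu\tan\omega)$ lies between $\frac\pi4\mu\sqrt K$ and $\mu\sqrt K\tan1<\frac\pi2$. Hence $\mathbb EY\ge\frac17\sqrt{K/M}$.

Hoeffding's inequality and a union bound over the $2^K$ sign vectors give $\mathbb EY^2\le CK/M$. With $t=\mathbb EY/4$, the Cauchy–Schwarz inequality yields

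$$
\mathbb P(Y\ge2t)\ge\frac{(\mathbb EY)^2}{4\,\mathbb EY^2}\ge c .
$$

Index the vectors of Lemma A.1(d) as $c_\sigma$, $\sigma\in\{\pm1\}^K$. Put $v_\sigma=(\sigma,c_\sigma)/\sqrt{9K}$, padded with zeros. These are unit vectors with pairwise inner products at most $5/9$. Let $\mathbb X$ be the convex hull of these vectors and the origin. Fix $0<\iota<\min\{1/M,t/2\}$, and define

$$
l_\eta(x)=-\omega\sum_{k=1}^K(\eta_k+\iota)x_k,\qquad 
h_\eta(x)=\max_\sigma\frac{1-\sin(\omega\langle\sigma,\eta\rangle)}2\,\big(3\langle v_\sigma,x\rangle-2\big)_+,
$$

$$
g_\eta=(l_\eta,h_\eta),\qquad f(u_1,u_2)=u_1+\big(u_2-\tfrac12+t\big)_+ .
$$

The function $l_\eta$ is linear, $h_\eta$ is convex, and $f$ is convex and nondecreasing. So $F$ and every SAA objective are convex. To meet Assumption 3.1(b), project $x$ onto $2\mathbb B$, replace $g$ by $g/6$, and replace $f$ by $f(6\,\cdot)/9$ truncated to $[-1,1]$. On $2\mathbb B$ this only divides all objectives by 9, so we continue with the unscaled version.

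We have $h_\eta(v_\sigma)=\frac12(1-\sin(\omega\langle\sigma,\eta\rangle))$, which has mean $\frac12$. Thus $F(v_\sigma)\ge t-\iota\ge t/2$ for every $\sigma$, whereas $F(0)=0$.

The sample mean of $l_\eta$ is minimized over $\mathbb X$ only at $v_{\hat\sigma}$. At this point, the sample mean of $h_\eta$ equals $(1-Y)/2$. On the event $Y\ge2t$, the nonnegative second term of the SAA objective therefore vanishes there. On this event $v_{\hat\sigma}$ is the unique SAA solution, and its excess risk is at least $t/2\ge c\min\{1,\sqrt{d/M}\}$. $\square$
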